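# THE LIMITS OF CONVEX PENALTIES IN ROBUST REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider all estimators that minimize an even convex loss plus a convex penalty on the absolute values of the Fourier coefficients. We determine, up to logarithmic factors, the best rate they can attain under heavy-tailed errors. For Cauchy errors, $n$ observations and $N$ non-zero coefficients, the best squared error is $N/n+N^3/n^2$, whereas the minimax rate is $N/n$. For functions of roughness $\rho$, these estimators can reach the minimax rate if and only if $\rho\le1$. Huber's loss with a soft thresholding type penalty is best in the class. We also show that least absolute deviations with this penalty, and without a sup-norm constraint, can be inconsistent for a bounded sparse function.

## 1. Introduction

Consider observations

$$Y_i=\theta_0(z_i)+W_i,\quad z_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

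where the errors are i.i.d. copies of a random variable $W$, and $n$ is a power of two. Let $Q_n$ be the uniform distribution on the design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(Q_n)$, and identify vectors with functions on the design.

Let $\psi_1,\dots,\psi_n$ be the trigonometric basis, consisting of $1$, $\cos(\pi nz)$, and $\sqrt2\cos(2\pi kz)$, $\sqrt2\sin(2\pi kz)$ for $1\le k<n/2$. For $\theta=\sum_j\alpha_j\psi_j$, put $I_n(\theta)=\sum_j|\alpha_j|$. The parameter spaces are

$$\Theta(N)=\{\theta:\ \#\{j:\alpha_j\ne0\}\le N\},\qquad \Theta_\rho=\Big\{\theta:\ \sum_j|\alpha_j|^\rho\le1\Big\},\quad 0<\rho<2 .$$

LOUBES and VAN DE GEER (2002) add the soft thresholding type penalty $\lambda I_n(\theta)$ to a convex Lipschitz loss, such as least absolute deviations (LAD). Without a variance assumption, they obtain the squared error $N\log n/n$ known from the Gaussian case. Their theory confines both $\theta_0$ and the estimator to a sup-norm ball. They regard this as awkward, and drop it in their simulations. They end by suggesting that robustness may conflict with the recovery of spatially inhomogeneous signals.

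The sup-norm constraint differs from the penalty in one respect: it depends on the *signs* of the coefficients. The spaces $\Theta(N)$ and $\Theta_\rho$ do not. We ask whether some better loss, with some better penalty on the sizes $|\alpha_j|$, gives the optimal rate on these spaces. Thus, consider

$$\hat\theta=\arg\min_{\theta=\sum_j\alpha_j\psi_j}\Big[\frac1n\sum_{i=1}^n\gamma(Y_i-\theta(z_i))+\mathrm{pen}(\alpha)\Big]. \tag{1.2}$$

Here $\gamma:\mathbf R\to\mathbf R$ is even and convex, with a unique minimum at zero. The penalty $\mathrm{pen}:\mathbf R^n\to[0,\infty]$ is convex, lower semicontinuous, finite at zero, and a function of $(|\alpha_1|,\dots,|\alpha_n|)$. We call any measurable choice of minimizer a *sign-blind* estimator.

The penalty need not be separable or permutation invariant. Weighted and sorted $\ell_1$-norms, elastic nets, group penalties, Besov sequence norms and linear sieves are all included. Both $\gamma$ and pen are non-random, but they may depend on $n$ and on the parameter space. In our lower bounds they may also depend on the law of $W$.

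We use the risk

$$R(\hat\theta,\theta_0)=\mathbf E\big(\|\hat\theta-\theta_0\|^2\wedge1\big).$$

The truncation prevents lower bounds that merely reflect missing moments. For $0<a<2$, let $\mathcal P_a$ be the class of symmetric laws with $\mathbf P(|W|>t)\le t^{-a}$ for all $t>0$. The standard Cauchy law belongs to $\mathcal P_1$. Our main result, Theorem 5.1, gives the following worst-case risks over $\mathcal P_a$, up to logarithmic factors.

| | best estimator | best sign-blind estimator |
|---|---|---|
| $\Theta(N)$ | $N/n$ | $1\wedge\big[(N/n)(1\vee N^2/n)^{2/a-1}\big]$ |
| $\Theta_\rho,\ \rho\le1$ | $n^{-(2-\rho)/2}$ | $n^{-(2-\rho)/2}$ |
| $\Theta_\rho,\ \rho>1$ | $n^{-(2-\rho)/2}$ | $n^{-(2-\rho)/(2+(2-a)(\rho-1))}$ |

So the whole class loses a power of $n$ beyond $N=\sqrt n$, or beyond $\rho=1$, although the design is orthonormal and bounded.

Let us indicate the closest earlier work. For bounded designs, BELLONI and CHERNOZHUKOV (2011) and VAN DE GEER and MÜLLER (2012) avoid the sup-norm constraint under conditions of the type $N^2\log n\ll n$. Our result shows that, apart from logarithms, no change of loss or penalty within (1.2) removes such a condition. D'ORSI et al. (2021) obtain optimal rates with Huber's loss for well-spread designs, a property that fails here. CHEN and DE (2020) study Fourier-sparse functions with random outliers. A growing Huber parameter is used by SUN, ZHOU and FAN (2020).

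Lower bounds for whole classes of penalties are known for least squares. ZHANG, WAINWRIGHT and JORDAN (2017) treat separable penalties on a specially constructed ill-conditioned design. CELENTANO and MONTANARI (2022) treat permutation invariant convex penalties for Gaussian designs in proportional asymptotics. BELLEC (2018) shows that a convex penalty which suppresses noise must bias large signals, and our Lemma 2.1 is in that spirit. Our least favourable functions are the Dirac combs of DONOHO and STARK (1989). These are known to limit noiseless $\ell_1$-recovery at sparsity $\sqrt n$; see DONOHO and HUO (2001) and FEUER and NEMIROVSKI (2003). There the spikes are placed by an adversary. Here the outliers are i.i.d., and they do not prevent optimal estimation.

Section 2 contains the basic inequality and applies it to LAD. Section 3 extends the lower bound to all loss functions. Section 4 gives upper bounds, and Section 5 combines the results. In Section 6 we show that the sup-norm constraint cannot be dropped from the LAD estimator even when $\theta_0$ satisfies it.

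Throughout, $n$ is sufficiently large, $L=\log n$, and $x_-=\max(-x,0)$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $N$, $\gamma$ or pen.

## 2. Least absolute deviations using sign-blind penalties

For the moment, let $\gamma$ be general, with right derivative $\gamma'$. Fix the errors. We compare $\hat\theta=\sum_j\hat\alpha_j\psi_j$ with the *null fit* $\theta^\circ=\sum_j\alpha_j^\circ\psi_j$, which is the same estimator computed from $W_1,\dots,W_n$. Let $r_i=W_i-\theta^\circ(z_i)$. The loss is finite and convex, so the sum rule for subdifferentials gives a vector $\xi$ with

$$\xi_i\in\partial\gamma(r_i),\qquad g=(\langle\xi,\psi_j\rangle)_{j=1}^n\in\partial\,\mathrm{pen}(\alpha^\circ). \tag{2.1}$$

The first lemma limits how far the estimated coefficients can go against the signs of $g$.

**Lemma 2.1.** *For every $\theta_0$ and every sign-blind estimator,*

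$$\sum_{j=1}^n(g_j\hat\alpha_j)_-\le\frac1n\sum_{i=1}^n|\theta_0(z_i)|\,\gamma'\big(|r_i|+|\theta_0(z_i)|\big). \tag{2.2}$$

**Proof.** Write $\Gamma(x)=\frac1n\sum_i\gamma(x_i)$. Changing the signs of the $\hat\alpha_j$ to agree with those of the $g_j$ does not alter the penalty. Hence (2.1) gives

$$\mathrm{pen}(\hat\alpha)\ge\mathrm{pen}(\alpha^\circ)+\sum_j|g_j\hat\alpha_j|-\sum_jg_j\alpha_j^\circ .$$

Since $Y-\hat\theta=r+\theta_0-\hat\theta+\theta^\circ$, it also gives

$$\Gamma(Y-\hat\theta)\ge\Gamma(r)+\langle\xi,\theta_0\rangle-\sum_jg_j\hat\alpha_j+\sum_jg_j\alpha_j^\circ .$$

By the definition of $\hat\theta$, the sum of the two left hand sides is at most $\Gamma(r+\theta_0)+\mathrm{pen}(\alpha^\circ)$. Therefore

$$2\sum_j(g_j\hat\alpha_j)_-\le\Gamma(r+\theta_0)-\Gamma(r)-\langle\xi,\theta_0\rangle .$$

All subgradients of $\gamma$ on $[-t,t]$ are bounded in absolute value by $\gamma'(t)$, and (2.2) follows. $\square$

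For LAD, the right hand side of (2.2) is the $L_1(Q_n)$-norm of $\theta_0$. We therefore look for functions with many coefficients and a small $L_1$-norm.

Let $s\le n/4$ be a power of two, and $m=n/s$. Choose $i_0$, $\omega$ and $\phi$ independently and uniformly from $\{1,\dots,s\}$, $\{1,\dots,m/2-1\}$ and $[0,2\pi)$. The *random comb* is

$$v(z_i)=\cos(2\pi\omega z_i+\phi)\,1\{i\equiv i_0 \bmod s\}=\frac1s\sum_{l=0}^{s-1}\cos\Big(2\pi(\omega+lm)z_i+\phi-\frac{2\pi li_0}s\Big).$$

It is taken independent of the errors, and has three properties.

(a) $|v|\le1$, and $\mathbf P(v(z_i)\neq0)\le1/s$ for each $i$.

(b) $v$ has at most $2s$ non-zero coefficients, each at most $1/s$ in absolute value.

(c) For all $j$ outside a fixed set of $2s$ indices, and for either sign, $\mathbf P(\pm\langle v,\psi_j\rangle\ge1/(2s))\ge s/(2n)$.

Property (a) is clear. For (b), note that the frequencies $\pm(\omega+lm)$ are distinct modulo $n$. For (c), a frequency $0<k<n/2$ that is not a multiple of $m/2$ occurs for exactly one $\omega$, hence with probability at least $2s/n$. Each of its two coefficients is then distributed as $\cos\phi/(\sqrt2s)$, and $\mathbf P(\cos\phi\ge1/\sqrt2)=1/4$.

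We write $\mathbf E_v$ for expectation over the comb only.

**Lemma 2.2.** *Fix the errors, and let $0<H\le\sqrt s$. Suppose that $\xi\ne0$ and, for some $0<b\le1$,*

$$I_n(\xi)\ge b\sqrt n\,\|\xi\|,\qquad s\le b^2n/16. \tag{2.3}$$

*Suppose also that for some set $T$ of at most $b^2s/128$ indices,*

$$\frac1n\sum_{i\notin T}\gamma'(|r_i|+H)\le\frac{b^3s\|\xi\|}{512\sqrt n}. \tag{2.4}$$

*Then, for $\theta_0=Hv$,*

$$\mathbf E_v\big(\|\hat\theta-\theta_0\|^2\wedge1\big)\ge\frac{b^2H^2}{512\,s}.$$

**Proof.** Put $\ell=b\|\xi\|/(2\sqrt n)$. The indices with $|g_j|<\ell$ contribute at most half of $I_n(\xi)$. By Cauchy-Schwarz, there are at least $b^2n/4$ other indices. At least $b^2n/8$ of these are not exceptional in (c).

Among the latter, let $\mathcal J$ be the set of $j$ with $-\mathrm{sign}(g_j)\langle v,\psi_j\rangle\ge1/(2s)$. Then $|\mathcal J|\le2s$ and $\mathbf E_v|\mathcal J|\ge b^2s/16$. Let $F$ be the event that $v$ vanishes on $T$. By (a),

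$$\mathbf E_v(|\mathcal J|1_{F^c})\le2|T|\le b^2s/64 .$$

Let $\mathcal J_1$ consist of the $j\in\mathcal J$ with $|\hat\alpha_j-\langle\theta_0,\psi_j\rangle|\le H/(4s)$. Each such $j$ contributes at least $\ell H/(4s)$ to the left hand side of (2.2). So by (a),

$$\frac{\ell H}{4s}\,\mathbf E_v(|\mathcal J_1|1_F)\le\frac Hs\cdot\frac1n\sum_{i\notin T}\gamma'(|r_i|+H).$$

With (2.4), this gives $\mathbf E_v(|\mathcal J_1|1_F)\le b^2s/64$. Hence $\mathbf E_v|\mathcal J\setminus\mathcal J_1|\ge b^2s/32$. Finally,

$$\|\hat\theta-\theta_0\|^2\ge|\mathcal J\setminus\mathcal J_1|\,\frac{H^2}{16s^2},$$

and the right hand side is at most one. $\square$

**Theorem 2.3.** *Let $\gamma(x)=|x|$, and fix any error law with $\mathbf P(W>0)=\mathbf P(W<0)=1/2$. Every sign-blind estimator with this loss satisfies*

$$\sup_{\theta_0\in\Theta(N)}R(\hat\theta,\theta_0)\ge c\quad(N\ge C\sqrt n),\qquad \sup_{\theta_0\in\Theta_\rho}R(\hat\theta,\theta_0)\ge c\,n^{-\frac{2-\rho}{2\rho}}\quad(1<\rho<2).$$

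**Proof.** Both spaces contain zero, so we may assume that $R(\hat\theta,0)$ is below any prescribed positive constant.

Let $\epsilon_i=\mathrm{sign}(W_i)$. The variable $\langle\epsilon,\psi_j\rangle$ has second moment $1/n$ and fourth moment at most $3/n^2$. By Hölder's inequality, $\mathbf EI_n(\epsilon)\ge\sqrt{n/3}$. As $I_n(\epsilon)\le\sqrt n$, we have $I_n(\epsilon)\ge\sqrt n/2$ with probability at least $1/7$.

Take $0<t\le1$ with $\mathbf P(|W|\le t)<1/128$. With probability at least $1/10$, the following three inequalities hold together:

$$I_n(\epsilon)\ge\sqrt n/2,\qquad \#\{i:|W_i|\le t\}\le n/128,\qquad\|\theta^\circ\|^2\le t^2/128 .$$

On this event, $\xi_i=\epsilon_i$ for all but $n/64$ indices, so $\|\xi-\epsilon\|\le1/4$. It follows that $I_n(\xi)\ge\sqrt n/4$ and $1/4\le\|\xi\|\le1$. Lemma 2.2 applies with $b=1/4$, $T=\emptyset$, and $s$ the smallest power of two exceeding $2^{17}\sqrt n$. Integrating over the errors, we get

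$$\mathbf E_vR(\hat\theta,Hv)\ge cH^2/s .$$

For $\Theta(N)$, take $H=\sqrt s$. For $\Theta_\rho$, take $H=s^{1-1/\rho}/2$, so that $Hv\in\Theta_\rho$ by (b). $\square$

Theorem 2.3 holds even for Gaussian errors, but then it can be escaped by using least squares. We show next that under heavy tails no loss function offers an escape.

## 3. General convex loss functions

In this section, the law of $W$ is any fixed member of $\mathcal P_a$ satisfying

$$\mathbf P(|W|>t)\ge c_0t^{-a},\quad t\ge1, \tag{3.1}$$

for some $c_0>0$. Examples are the symmetric Pareto law and, for $a=1$, the Cauchy law.

**Theorem 3.1.** *Let $s$ be a power of two, and suppose that*

$$1\le H\le\sqrt s,\qquad \sqrt n\,H^{a/2}L^5\le s\le n/L^4. \tag{3.2}$$

*Then every sign-blind estimator satisfies*

$$R(\hat\theta,0)\vee\mathbf E_vR(\hat\theta,Hv)\ge\frac{cH^2}{sL^3}.$$

**Proof.** We may assume $R(\hat\theta,0)\le L^{-3}$. Then $\|\theta^\circ\|^2\le L^{-5/2}$ with probability tending to one. So, with probability at least $1/2$, the conclusions of Lemma 3.3 below hold. We verify the conditions of Lemma 2.2 on this event. By (3.5) and (3.2), condition (2.3) holds with $b=cL^{-3/2}$.

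Define $t_0$ by $nt_0^{-a}=L^2$, and let $T=\{i:|r_i|>t_0\}$. Write $n_r(t)=\#\{i:|r_i|>t\}$. By (3.4),

$$cnt^{-a}\le n_r(t)\le Cnt^{-a},\qquad1\le t\le2t_0 .$$

In particular, $|T|\le CL^2\le b^2s/128$.

If $|r_i|>t$, then $|\xi_i|\ge\gamma'(t)$. Hence $\gamma'(t)^2n_r(t)\le n\|\xi\|^2$, and so

$$\gamma'(t)\le Ct^{a/2}\|\xi\|,\qquad1\le t\le2t_0. \tag{3.3}$$

Since $a<2$ and $H\le\sqrt n$, we have $H\le t_0$. Moreover,

$$\frac1n\sum_{i\notin T}|r_i|^{a/2}\le1+C\int_1^{t_0}t^{a/2-1}t^{-a}\,dt\le C .$$

Thus (3.3) yields

$$\frac1n\sum_{i\notin T}\gamma'(|r_i|+H)\le CH^{a/2}\|\xi\|\le\frac{Cs\|\xi\|}{L^5\sqrt n}.$$

This implies (2.4), because $b^3$ is of order $L^{-9/2}$. Now apply Lemma 2.2 and integrate over the errors. $\square$

**Corollary 3.2.** *If $N\ge4\sqrt nL^5$, every sign-blind estimator satisfies*

$$\sup_{\theta_0\in\Theta(N),\ \|\theta_0\|\le1}R(\hat\theta,\theta_0)\ge\frac c{L^3}\Big(1\wedge\frac{N^{4/a-1}}{(nL^{10})^{2/a}}\Big).$$

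**Proof.** Let $s$ be the largest power of two not exceeding $(N/2)\wedge(nL^{10})^{2/(4-a)}$, and take $H=(s^2/(nL^{10}))^{1/a}$. Then (3.2) holds, $Hv\in\Theta(N)$ and $\|Hv\|\le1$. $\square$

Inequality (3.3) explains the result. A loss steep enough to follow a comb of height $H$ also responds to the errors of that height. The penalty must then be strong enough to suppress those errors. Being sign-blind, it suppresses the comb as well.

It remains to show that $\xi$ is spread out in frequency. We cannot approximate $\xi_i$ by $\gamma'(W_i)$, since $\gamma'$ may grow arbitrarily fast. The proof uses only signs and ranks.

**Lemma 3.3.** *There is an event, depending only on the errors and with probability tending to one, on which the following holds. If $\|\theta^\circ\|^2\le L^{-5/2}$, then $\xi\neq0$,*

$$cnt^{-a}-CL\le n_r(t)\le C(nt^{-a}+L),\qquad t\ge1, \tag{3.4}$$

*and*

$$I_n(\xi)\ge cL^{-3/2}\sqrt n\,\|\xi\|. \tag{3.5}$$

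**Proof.** Let $n_W(t)=\#\{i:|W_i|>t\}$. Apply Chernoff's bound at the $O(L)$ dyadic values $t\ge1$ with $nt^{-a}\ge1$, and use monotonicity. With probability tending to one, $n_W$ then satisfies the bounds in (3.4) for all $t\ge1/2$.

Let $h_t(z_i)=\mathrm{sign}(W_i)1\{|W_i|>t\}$. Given the $|W_i|$, there are at most $n+1$ such functions, and the signs are independent and symmetric. By Hoeffding's inequality, with probability tending to one,

$$\max_j|\langle h_t,\psi_j\rangle|\le\frac{C\sqrt{n_W(t)L}}n\quad\text{for all }t>0. \tag{3.6}$$

We work on the intersection of these two events.

Let $D(t)=\{i:|\theta^\circ(z_i)|\ge t\}$. For $t\ge1/2$,

$$|D(t)|\le nL^{-5/2}t^{-2}\le4L^{-5/2}nt^{-a}. \tag{3.7}$$

Now (3.4) follows from

$$n_W(2t)-|D(t)|\le n_r(t)\le n_W(t/2)+|D(t/2)|.$$

In particular $n_r(1)\ge cn$. As $\gamma$ has a unique minimum at zero, this shows that $\xi\ne0$.

Since $\gamma$ is even and convex, we can order the observations so that $|r_i|$ and $|\xi_i|$ are both non-increasing. Let $x_k$ be the $k$-th value of $|\xi_i|$ in this order. Then

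$$n\|\xi\|^2\le C\sum_{k\le n_r(1)}x_k^2\le CL\max_{k\le n_r(1)}kx_k^2 .$$

Fix a maximizing $k$, and let $t>1$ be the $k$-th value of $|r_i|$. As $n_r(t)<k$, (3.4) gives $nt^{-a}\le CkL$. Consequently,

$$n_W(t/2)\le CkL,\qquad|D(t/2)|\le CkL^{-3/2}.$$

Put $h=h_{t/2}$, and consider $i\notin D(t/2)$. If $h(z_i)\ne0$, then $r_i$ and $W_i$ have the same sign, so $\xi_ih(z_i)=|\xi_i|$. Also, $h(z_i)\ne0$ if $i$ is among the first $k$ observations. Hence

$$n\langle\xi,h\rangle\ge kx_k-2\sum_{i\in D(t/2)}|\xi_i|\ge\sqrt{kn}\,\|\xi\|\,\big(cL^{-1/2}-CL^{-3/4}\big),$$

where we used Cauchy-Schwarz. On the other hand, (3.6) gives $n\langle\xi,h\rangle\le C\sqrt k\,L\,I_n(\xi)$. Together these bounds prove (3.5). $\square$

## 4. Upper bounds

In this section, the basis may be any orthonormal basis with $\max_{i,j}|\psi_j(z_i)|\le B$. The error law is any member of $\mathcal P_a$, and $1\le N\le n/L^4$. Constants depend only on $a$ and $B$. We write $[x]_M$ for $x$ clipped to $[-M,M]$, and $\|u\|_S^2=\frac1n\sum_{i\in S}u(z_i)^2$. Both proofs use Lemma 4.3, given at the end of the section.

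### 4.1. Huber's loss with soft thresholding

Let $\gamma_M$ be Huber's loss, defined by $\gamma_M(0)=0$ and $\gamma_M'(x)=[x]_M$.

**Theorem 4.1.** *For suitable constants $c_1,M_0\ge1$, put*

$$M=M_0(1\vee N^2L/n)^{1/a},\qquad\lambda=c_1(M^{2-a}L/n)^{1/2}.$$

*Let $\hat\theta$ be the estimator (1.2) with loss $\gamma_M$ and penalty $\lambda I_n$. Suppose that $\|\theta_0-\theta_*\|^2\le N\lambda^2$ for some $\theta_*\in\Theta(N)$. Then, with probability at least $1-2/n$,*

$$\|\hat\theta-\theta_0\|^2\le C\,\frac{NL}n\Big(1\vee\frac{N^2L}n\Big)^{2/a-1}.$$

**Proof.** The variables $\zeta_i=[W_i]_M$ are centered, with variance at most $2M^{2-a}/(2-a)$. Also $M^aL/n\to0$. By Bernstein's inequality, we can choose $c_1$, depending only on $a$, so that $\max_j|\langle\zeta,\psi_j\rangle|\le\lambda/2$ with probability at least $1-1/n$.

Next, $N\lambda/M\le c_1M_0^{-a/2}$. Choose $M_0$ so large that $40BN\lambda\le M$ and $(M_0/2)^{-a}\le2^{-10}$. Then Lemma 4.3 applies to $S=\{i:|W_i|>M/2\}$. We work on the intersection of the two events.

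We localize by a convex combination, following LOUBES and VAN DE GEER (2002). Let $\tilde\theta$ be the point of the segment from $\theta_*$ to $\hat\theta$ for which $u=\tilde\theta-\theta_*$ satisfies

$$I_n(u)=I_n(\hat\theta-\theta_*)\wedge40N\lambda .$$

Then $|u|\le M$. By convexity, the criterion at $\tilde\theta$ is no larger than at $\theta_*$.

The remainder $\gamma_M(w-x)-\gamma_M(w)+[w]_Mx$ lies in $[0,x^2/2]$. It is at least $\gamma_{M/2}(x)$ when $|w|\le M/2$. With $d=\theta_0-\theta_*$, convexity gives, pointwise,

$$\gamma_{M/2}(\tilde\theta-\theta_0)\ge2\gamma_{M/2}(u/2)-\gamma_{M/2}(d)\ge u^2/4-d^2/2 .$$

Comparing the two values of the criterion, and using $\langle\zeta,u\rangle\le\lambda I_n(u)/2$, we obtain

$$\tfrac14\|u\|_{S^c}^2+\tfrac\lambda2I_n(u)\le\|d\|^2+\lambda\big(I_n(\theta_*)-I_n(\tilde\theta)+I_n(u)\big)\le N\lambda^2+2\lambda\sqrt N\|u\| .$$

Since $I_n(u)\le40N\lambda$ and $N\le n/L^4$, Lemma 4.3 gives $\|u\|_{S^c}^2\ge\frac{15}{16}\|u\|^2-N\lambda^2$. Also, $2\lambda\sqrt N\|u\|\le\|u\|^2/8+8N\lambda^2$. Therefore

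$$\tfrac7{64}\|u\|^2+\tfrac\lambda2I_n(u)\le10N\lambda^2 .$$

So $I_n(u)\le20N\lambda$, which forces $\tilde\theta=\hat\theta$. Thus $\|\hat\theta-\theta_0\|^2\le CN\lambda^2$. $\square$

### 4.2. An estimator outside the class

To see that the loss in rate is due to the method, we need a benchmark. We use a min-max estimator with truncation, in the spirit of AUDIBERT and CATONI (2011). We make no claim that it can be computed efficiently.

Let $M_1=2^{10/a}$, and define

$$\Lambda(\theta)=\sup_{u\in\Theta(2N)}\Big\{\frac1n\sum_{i=1}^nu(z_i)\,[Y_i-\theta(z_i)]_{M_1+|u(z_i)|}-\frac12\|u\|^2\Big\}.$$

Let $\check\theta$ minimize $\Lambda$ over $\Theta(N)$ to within $1/n$.

**Lemma 4.2.** *With probability at least $1-2/n$,*

$$\|\check\theta-\theta_0\|^2\le C\Big(\min_{\theta_*\in\Theta(N)}\|\theta_*-\theta_0\|^2+\frac{NL}n\Big).$$

**Proof.** Put $\zeta_i=[W_i]_{M_1}$ and $S=\{i:|W_i|>M_1\}$. For $u\in\Theta(2N)$ we have $I_n(u)\le\sqrt{2N}\|u\|$. So by Hoeffding's inequality and Lemma 4.3, with the stated probability all such $u$ satisfy

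$$|\langle\zeta,u\rangle|\le C\sqrt{NL/n}\,\|u\|,\qquad\|u\|_S^2\le\|u\|^2/8 .$$

Let $\delta=\|\theta_*-\theta_0\|+C\sqrt{NL/n}$.

Fix a real $x$. For $i\notin S$, the numbers $[W_i]_{M_1+|x|}$ and $[W_i+x]_{M_1+|x|}$ equal $\zeta_i$ and $\zeta_i+x$. For $i\in S$, both are within $|x|$ of $\zeta_i$. As clipping is 1-Lipschitz, we find

$$\Lambda(\theta_*)\le\sup_{u\in\Theta(2N)}\big(\delta\|u\|+\|u\|_S^2-\tfrac12\|u\|^2\big)\le\delta^2 .$$

Choosing $u=\theta_*-\check\theta$, we find in the same way

$$\Lambda(\check\theta)\ge\tfrac12\|u\|^2-2\|u\|_S^2-\delta\|u\|\ge\tfrac14\|u\|^2-\delta\|u\| .$$

Hence $\|\check\theta-\theta_*\|\le C\delta$. $\square$

### 4.3. Random subsets of the design

The next lemma is a one-sided restricted isometry bound. The method is that of RUDELSON and VERSHYNIN (2008), in the level set form used by HAVIV and REGEV (2017). We include the short proof of the version we need.

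**Lemma 4.3.** *Let $S$ contain each index independently with probability $p\le2^{-10}$. With probability at least $1-1/n$, all functions $u$ satisfy*

$$\|u\|_S^2\le\|u\|^2/16+CI_n(u)^2L^3/n .$$

**Proof.** Assume $I_n(u)=1$. Then $|u|\le B$, and $u$ is the expectation of a random signed basis function. Consider the levels $t=B2^{-l}$, $1\le l\le\log_2n$.

By Hoeffding's inequality, some average of $k=\lceil C(B/t)^2L\rceil$ signed basis functions is within $t/4$ of $u$ at all design points (Maurey's argument). Let $A$ be the set where this average exceeds $3t/4$ in absolute value. Then

$$\{|u|>t\}\subset A\subset\{|u|>t/2\},$$

and $A$ belongs to a fixed family of at most $(2n)^k$ sets.

We have $\mathbf E\exp|A\cap S|\le\exp(2p|A|)$. By a union bound, with probability at least $1-1/n$,

$$|A\cap S|\le2p|A|+C(B/t)^2L^2$$

for all these levels and sets. Finally, pointwise,

$$u^2\le(B/n)^2+\sum_t4t^21\{|u|>t\},\qquad\sum_tt^21\{|u|>t/2\}\le6u^2 .$$

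Summing over $S$ gives $\|u\|_S^2\le48p\|u\|^2+CL^3/n$. $\square$

## 5. Rates in terms of sparsity and roughness

We return to the trigonometric basis. Let

$$R_{\rm all}(\Theta)=\inf_{\hat\theta}\ \sup_{\mathcal P_a}\ \sup_{\theta_0\in\Theta}R(\hat\theta,\theta_0),$$

where the infimum is over all estimators. Define $R_{\rm blind}(\Theta)$ in the same way, with the infimum over sign-blind estimators. We write $x\approx y$ if $L^{-C}\le x/y\le L^C$.

**Theorem 5.1.** *Let $0<a<2$. Uniformly in $1\le N\le n/L^4$,*

$$R_{\rm all}(\Theta(N))\approx\frac Nn,\qquad R_{\rm blind}(\Theta(N))\approx1\wedge\Big[\frac Nn\Big(1\vee\frac{N^2}n\Big)^{2/a-1}\Big].$$

*For $0<\rho<2$, with $\kappa=2+(2-a)\max(\rho-1,0)$,*

$$R_{\rm all}(\Theta_\rho)\approx n^{-(2-\rho)/2},\qquad R_{\rm blind}(\Theta_\rho)\approx n^{-(2-\rho)/\kappa}.$$

**Proof.** The class $\mathcal P_a$ contains the standard normal law. Consider the functions with $k$ given coefficients equal to $\pm n^{-1/2}$ and the others zero. The usual coordinatewise testing argument (Assouad's lemma) bounds the maximal risk on this set from below by $ck/n$. Taking $k=N$ and $k=\lfloor n^{\rho/2}\rfloor$ gives the lower bounds for $R_{\rm all}$. It also gives those for $R_{\rm blind}$ when $N<4\sqrt nL^5$ or $\rho\le1$.

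The remaining claims for $\Theta(N)$ follow from Corollary 3.2, Theorem 4.1 and Lemma 4.2.

For $\rho>1$, let $s$ be the smallest power of two exceeding $(nL^{10})^{\rho/\kappa}$, and let $H=s^{1-1/\rho}/2$. Then $Hv\in\Theta_\rho$. Condition (3.2) holds because $2-a(1-1/\rho)=\kappa/\rho$. Theorem 3.1 gives

$$R_{\rm blind}(\Theta_\rho)\ge cL^{-3}(nL^{10})^{-(2-\rho)/\kappa}.$$

For the upper bounds, let $\theta_*$ retain the $N$ largest coefficients of $\theta_0\in\Theta_\rho$. The others are at most $N^{-1/\rho}$ in absolute value, so $\|\theta_0-\theta_*\|^2\le N^{1-2/\rho}$. In Lemma 4.2, take $N=\lceil(n/L)^{\rho/2}\rceil$. In Theorem 4.1, take $N=\lceil(n/L)^{\rho/\kappa}\rceil$. For the latter choice,

$$N^{-2/\rho}\le(L/n)^{2/\kappa}\le\lambda^2\le C(L/n)^{2/\kappa},$$

so that theorem applies and gives $R_{\rm blind}(\Theta_\rho)\le C(L/n)^{(2-\rho)/\kappa}$. $\square$

**Remark 5.1.** The results also hold for the Walsh basis. A random Walsh function, multiplied by a random sign and by the indicator of a random dyadic block of $n/s$ points, has properties (a)–(c).

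**Remark 5.2.** We have not determined the logarithmic factors, and the upper bounds use knowledge of $a$ and of $N$ or $\rho$. The lower bounds do not cover penalties constructed from the data.

## 6. A bounded regression function

The least favourable combs are bounded in $L_2(Q_n)$, but not in sup-norm. One may still hope that, for bounded $\theta_0$, the constraint on the *estimator* is only a device in the proof. This is not so for the estimator that LOUBES and VAN DE GEER (2002) use in their simulations, once it is taken in the trigonometric basis:

$$\hat\theta_\lambda=\arg\min_\theta\Big[\frac1n\sum_{i=1}^n|Y_i-\theta(z_i)|+\lambda I_n(\theta)\Big]. \tag{6.1}$$

Let $N=\lceil60\sqrt n\rceil$, $q(x)=\cos x-\cos2x$ and $x_k=\pi k^2/N$. Consider

$$\theta_0(z)=\sqrt{2/N}\,\sum_{k=1}^Nq(x_k)\cos(2\pi kz). \tag{6.2}$$

**Theorem 6.1.** *The functions (6.2) are bounded uniformly in $n$. For any fixed error law with $\mathbf P(W=0)=0$, there is a $c>0$ such that, with probability tending to one,*

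$$\|\hat\theta_\lambda-\theta_0\|^2>c$$

*simultaneously for all $\lambda\ge0$ and all minimizers in (6.1).*

**Proof.** We use van der Corput's inequality (GRAHAM and KOLESNIK (1991, Theorem 2.2)). If $f''\equiv\delta>0$, it gives

$$\Big|\sum_{k\le K}\exp(2\pi\sqrt{-1}\,f(k))\Big|\le C(K\delta^{1/2}+\delta^{-1/2}).$$

So for each integer $l\ge1$, uniformly in $z$ and $K\le N$,

$$\Big|\sum_{k\le K}\exp\big(\sqrt{-1}\,(lx_k+2\pi kz)\big)\Big|\le C_l\sqrt N. \tag{6.3}$$

The cases $l=1,2$ show that $\theta_0$ is bounded.

Let $w_k=1-k/N$ and $w=\sum_{k=1}^Nw_k=(N-1)/2$. By (6.3) with $z=0$, partial summation and Weyl's criterion, the $x_k$ with weights $w_k/w$ are asymptotically uniform modulo $2\pi$. The function $q$ is positive on two thirds of the circle. Hence, for some fixed $\eta>0$, the indices with $q(x_k)>\eta$ have total weight at least $0.6w$.

Take $t>0$ with $\mathbf P(|W|>t)>1/2$. With probability tending to one, at least half of the $|W_i|$ exceed $t$. On this event, suppose that some minimizer satisfies

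$$\|\hat\theta_\lambda-\theta_0\|^2\le c=(t^2/4)\wedge(\eta^2/80).$$

The optimality conditions give a vector $\xi$ with $|\xi_i|\le1$, and $|\xi_i|=1$ wherever the residual is non-zero. Its coefficients satisfy $|\langle\xi,\psi_j\rangle|\le\lambda$, with $\langle\xi,\psi_j\rangle=\lambda$ whenever $\hat\alpha_j>0$.

At most $n/4$ points have $|\hat\theta_\lambda-\theta_0|>t$, so at least $n/4$ residuals are non-zero. Thus

$$\lambda\ge\|\xi\|/\sqrt n\ge1/(2\sqrt n).$$

Among the $k$ with $q(x_k)>\eta$, at most $cN/\eta^2\le0.05w$ have a non-positive estimated cosine coefficient. So the positive estimated cosine coefficients carry weight at least $0.55w$. For $F(z)=\sqrt2\sum_kw_k\cos(2\pi kz)$, we obtain

$$\langle\xi,F\rangle\ge0.1\lambda w\ge\frac{N-1}{40\sqrt n}>\sqrt2 .$$

But $1+\sqrt2F$ is the Fejér kernel, which is non-negative with $Q_n$-mean one. Therefore $\langle\xi,F\rangle\le\int|F|\,dQ_n\le\sqrt2$, a contradiction. $\square$

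Take for instance Gaussian or Laplacian errors. Restrict the minimization in (6.1) to a fixed sup-norm ball containing the functions (6.2), and let $\lambda$ be a sufficiently large multiple of $\sqrt{L/n}$. Theorem 3.1 and Section 5 of LOUBES and VAN DE GEER (2002) then give the squared error $O_{\mathbf P}(NL/n)=O_{\mathbf P}(L/\sqrt n)$. Without the constraint, no choice of $\lambda$ gives consistency, not even one made with knowledge of the data and of $\theta_0$.
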